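# Quantum Algorithms for Finite-horizon Markov Decision Processes without Inverse Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum value iteration with a generative model runs the simulator both forwards and backwards. We study how many queries are needed to find an $\epsilon$-optimal policy when only controlled forward queries are allowed. The Markov Decision Process (MDP) is time-dependent, with $S\ge3$ states, $A\ge2$ actions and horizon $H\ge2$. Below, $c>0$ is a small absolute constant. (1) In the auxiliary-state setting, the simulator also outputs an arbitrary $J$-dimensional state. The complexity is $\tilde\Theta(SAH^{2.5}/\epsilon)$ for $\epsilon\le cH/(SJ)^4$. Thus the speedups in $\epsilon$ and $H$ survive, while unknown phases alone remove the speedup in $A$. For $J\ge H^6/\epsilon^4$ and $\epsilon\le cH$, the complexity is the classical $\tilde\Theta(SAH^4/\epsilon^2)$. (2) In the clean setting, the output amplitudes are exactly the square roots of the transition probabilities. The complexity is $\tilde\Theta(SA^{3/4}H^{2.5}/\epsilon)$ for $\epsilon\le cH/(S^4A^{7/4})$. The exponent $3/4$ comes from a new maximum searching algorithm and a matching lower bound. They also show that finding an $\epsilon$-best arm of a clean $A$-armed bandit takes $\tilde\Theta(A^{3/4}/\epsilon)$ forward queries for $\epsilon\le cA^{-7/4}$.

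## 1 Introduction

A generative model lets an agent sample the next state of an MDP from any state, action and time step. Classically, $\tilde O(SAH^4/\epsilon^2)$ samples suffice to find an $\epsilon$-optimal policy of a time-dependent, finite-horizon MDP (Li et al., 2020).

A quantum generative model prepares these samples in superposition. Wang et al. (2021a) used it to accelerate planning in discounted MDPs. For finite horizons, Luo et al. (2025) gave the algorithms **QVI-3** and **QVI-4**, which make $\tilde O(S\sqrt AH^3/\epsilon)$ and, for small $\epsilon$, $\tilde O(SAH^{2.5}/\epsilon)$ queries. Ambainis et al. (2025) obtained similar bounds independently. Doriguello (2026) combined the two gains into $\tilde O(S\sqrt AH^{2.5}/\epsilon)$.

All of these algorithms call the inverse of the generative model, both to estimate means and to maximize over actions. The inverse is available when the simulator is a known circuit. It need not be available when the simulator is a physical system.

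Some consequences of losing the inverse are known. Tang and Wright (2025) showed that amplitude amplification and estimation lose their speedups in high dimension, and Isogai et al. (2026) proved a related result for PAC learning. In dimension $d$, Chen (2025) estimates an amplitude with $O(d^{3/2}/\epsilon)$ forward queries. An unknown unitary can also be inverted with $O(d^2)$ calls (Chen et al., 2024), but only up to a phase, and this phase matters when actions are queried in superposition. Search and bandit speedups are known to disappear under fresh noise (Regev and Schiff, 2008; Buchholz et al., 2025). Our oracle, in contrast, is one fixed unitary.

We therefore ask: *how much of the quantum speedup for MDPs remains when the simulator cannot be reversed?* The answer depends on what else the simulator outputs.

- In the auxiliary-state setting (Section 3), the **Forward Quantum Value Iteration** algorithm **FQVI-1** attains the bound of **QVI-4** without inverses. The dimension $J$ enters only through a term of order $\epsilon^{-1/2}$. We prove that the leading term is optimal, even for $J=1$. In particular, the $\sqrt A$ dependence of **QVI-3** requires the inverse.
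- In the clean setting (Section 4), **FQVI-2** improves the leading dependence from $A$ to $A^{3/4}$. It rests on a maximum searching algorithm that never uncomputes.
- We prove that the exponent $3/4$ is optimal. The proof moves an unknown phase of the oracle into the unit disc and bounds high-order finite differences of the damped computation.

| Generative model | Inverse | Queries for an $\epsilon$-optimal policy | Range | Reference |
|---|---|---|---|---|
| any | yes | $\tilde O(SA^{1/2}H^{2.5}/\epsilon)$ | | Doriguello (2026) |
| clean | no | $\tilde\Theta(SA^{3/4}H^{2.5}/\epsilon)$ | $\epsilon\le cH/(S^4A^{7/4})$ | Theorems 4.3, 4.4 |
| auxiliary dimension $J$ | no | $\tilde\Theta(SAH^{2.5}/\epsilon)$ | $\epsilon\le cH/(SJ)^4$ | Theorems 3.3–3.5 |
| auxiliary dimension $J\ge H^6/\epsilon^4$ | no | $\tilde\Theta(SAH^4/\epsilon^2)$ | $\epsilon\le cH$ | Theorem 3.5; Li et al. (2020) |

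*Table 1: Query complexities for $S\ge3$, $A,H\ge2$ and success probability $0.9$. The last row is an MDP counterpart of the theorem of Tang and Wright. We count queries only and make no claim about gate complexity.*

## 2 Preliminaries

**Notation:** We write $[H]=\{0,\dots,H-1\}$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in all parameters. The letters $c,c_0,c_1$ denote sufficiently small positive absolute constants.

**MDP Preliminaries:** At time $h\in[H]$, action $a$ in state $s$ earns a known reward $r_h(s,a)\in[0,1]$. The next state is drawn from an unknown distribution $P_\alpha$, where $\alpha=(s,a,h)$ is called an *address*. The expected total reward of a policy $\pi$ from state $s$ at time $h$ is $V^\pi_h(s)$, and $V_h^*=\max_\pi V_h^\pi$. A policy is $\epsilon$-optimal if $V_h^\pi\ge V_h^*-\epsilon$ for all $h$. Throughout, $0<\epsilon\le H$.

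**Quantum Preliminaries:** We use the generative model of Luo et al. (2025), with two conventions made explicit. It preserves the address register, and it has an idle address $\perp$, which provides controlled queries.

**Definition 2.1 (Quantum generative model).** A generative model of auxiliary dimension $J$ is a unitary
$$\mathcal G=|{\perp}\rangle\langle{\perp}|\otimes I+\sum_\alpha|\alpha\rangle\langle\alpha|\otimes U_\alpha,\qquad U_\alpha|0\rangle=\sum_{s'}\sqrt{P_\alpha(s')}\,|s'\rangle|j_{\alpha,s'}\rangle .$$
Here $U_\alpha$ is a unitary on $\mathbb C^S\otimes\mathbb C^J$. Its other columns and the unit vectors $|j_{\alpha,s'}\rangle$ are arbitrary. When $J=1$, these vectors are phases. The model is *clean* if $J=1$ and all the phases equal $1$.

The clean model is the one used by Ambainis et al. (2025), who also allow its inverse.

**Definition 2.2 (Forward algorithm).** A forward algorithm alternates calls to $\mathcal G$ with operations that do not depend on $\mathcal G$. It must succeed for every model in the class considered. Defer its measurements, and let $\psi_t$ be its state just before query $t+1$. Its *weight on* $\alpha$ is $\sum_t\|\Pi_\alpha\psi_t\|^2$, where $\Pi_\alpha$ projects onto address $\alpha$. Its *weight* is the sum of these numbers over $\alpha\ne{\perp}$.

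We need two known tools.

**Theorem 2.3 (Unitary estimation; Haah et al., 2023).** With $O(d^2\delta^{-1}\log(1/\zeta))$ forward calls to a $d$-dimensional unitary, one can estimate it to operator-norm error $\delta$, up to a global phase, with probability at least $1-\zeta$.

We apply this to $1\oplus U_\alpha$ with error $\delta/4$, and choose any unitary $\hat U_\alpha$ such that $1\oplus\hat U_\alpha$ is consistent with the estimate. The first entry fixes the phase, so $\|U_\alpha-\hat U_\alpha\|\le\delta$. In the clean setting we choose $\hat U_\alpha$ with a real first column.

**Lemma 2.4 (From weight to queries; Belovs and Yolcu, 2023).** For every forward algorithm and every $T$, there is a forward algorithm with $T$ queries and the following property. On any oracle for which the first algorithm has weight at most $w$, the two output distributions differ by at most $2\sqrt{w/T}$ in total variation.

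Appendix B.1 recalls the proof, to show that it uses no inverse.

## 3 Auxiliary-State Setting

### 3.1 Speedup on $\epsilon$ and $H$

We first learn each $U_\alpha$ to accuracy $\delta$ of order $\sqrt\epsilon/H$. After that, an expectation is essentially a linear function of one unknown matrix entry. Following the phase estimation step of Hamiltonian learning (Kimmel et al., 2015; Huang et al., 2023), we can measure this entry without an inverse.

Fix an address and drop its subscript. Suppose $\|U-\hat U\|\le\delta$, and put $W=\hat U^\dagger U$ and $X=(W-W^\dagger)/(2i)$. The identity $W=I+iX-\frac12(W-I)^\dagger(W-I)$ gives
$$\|X\|\le\delta,\qquad\|W-I-iX\|\le\delta^2/2.\tag{1}$$

View $f\in[0,H]^S$ as a diagonal observable. Let $\hat\mu$ and $\hat\sigma$ be its mean and standard deviation in the known state $\hat U|0\rangle$. Choose a unit vector $|e\rangle\perp|0\rangle$ and define $\theta$ by
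$$(f-\hat\mu)\hat U|0\rangle=\hat\sigma\hat U|e\rangle,\qquad\theta=\operatorname{Re}\big(i\langle e|X|0\rangle\big).\tag{2}$$
The vector $|e\rangle$ is known. The number $\theta\in[-\delta,\delta]$ is not.

**Lemma 3.1 (Linearization).** Let $\sigma$ be the standard deviation of $f$ under $P$. Then $|P^{\mathsf T}f-\hat\mu-2\hat\sigma\theta|\le2H\delta^2$ and $\hat\sigma\le\sigma+H\delta$.

**Lemma 3.2 (Forward estimation).** Let $n\ge1$ and $n\delta^2\le1/20$. For a known unit vector $v$, one can estimate $\langle v|X|v\rangle$ within $1/n$, with probability $1-\zeta$, using $O(n\log(2n/\zeta))$ forward queries. The same holds for $\theta$.

The outer loop is backward induction with one-sided errors and a total variance bound, as in Sidford et al. (2018), Luo et al. (2025) and Doriguello (2026).

**Algorithm 1: Forward Quantum Value Iteration FQVI$(\epsilon,\delta)$**

1. Set $n=100H^{1.5}/\epsilon$ and $\hat V_H=0$. Compute every $\hat U_\alpha$ to accuracy $\delta$.
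2. For $h=H-1,\dots,0$ and each state $s$, perform steps 3–5.
3. For each action $a$, apply (2) to the address $(s,a,h)$ and $f=\hat V_{h+1}$. Set $p_a=r_h(s,a)+\hat\mu_a$. Set $b_a=2\hat\sigma_a$ if $\hat\sigma_a\ge\sqrt\epsilon$, and $b_a=0$ otherwise. Write $q_a=p_a+b_a\theta_a$.
4. Find an action $\hat a$ and a number $y$ with
$$\max_a\,(q_a-6b_a/n)\le y\le q_{\hat a}.\tag{3}$$
5. Set $\hat\pi(s,h)=\hat a$. Set $\hat V_h(s)=y-\epsilon/(8H)$, clipped to $[0,H]$.

**FQVI-1** takes $\delta=c_0\sqrt\epsilon/H$. In step 4 it computes an estimate $\hat\theta_a$ of every $\theta_a$ within $1/n$, and maximizes $p_a+b_a(\hat\theta_a-1/n)$.

**Theorem 3.3 (Correctness of FQVI-1).** With probability at least $0.9$, the outputs satisfy $V_h^*-\epsilon\le\hat V_h\le V_h^{\hat\pi}\le V_h^*$ for all $h$.

**Theorem 3.4 (Complexity of FQVI-1).** The number of forward queries is
$$\tilde O\Big(\frac{SAH^{2.5}}{\epsilon}+\frac{S^3AJ^2H^2}{\sqrt\epsilon}\Big).$$
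The first term dominates when $\epsilon\le H/(SJ)^4$.

### 3.2 Quantum Lower Bound

Multiply $U_\alpha$ by a random phase $\omega$. The state of a forward algorithm is then a polynomial in $\omega$, whose degree records the number of queries made to $\alpha$. The algorithm cannot erase this record. This way of recording queries goes back to Zhandry (2019), and Tang and Wright (2025) applied it to forward oracles. Here it forces a separate payment for each action.

**Theorem 3.5 (Lower bounds with auxiliary states).** Let $S\ge3$, $A,H\ge2$ and $\epsilon\le cH$. Suppose a forward algorithm finds an $\epsilon$-optimal policy with probability $0.9$ for all generative models of auxiliary dimension $J$.

- For every $J\ge1$, it makes $\Omega(SAH^{2.5}/\epsilon)$ queries.
- If $J\ge H^6/\epsilon^4$, it makes $\Omega(SAH^4/\epsilon^2)$ queries.

The second bound is matched by measuring $U_\alpha|0\rangle$ and running the algorithm of Li et al. (2020).

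## 4 Clean Setting

In a clean model the vectors $U|0\rangle$, $\hat U|0\rangle$ and, when $\hat\sigma>0$, $\hat U|e\rangle$ are real. By (1),
$$\langle0|X|0\rangle=0,\qquad|i\langle e|X|0\rangle-\theta|\le\delta^2/2.\tag{4}$$
So $|0\rangle$ acquires no unknown phase. The vector $|e\rangle$ still acquires the unknown phase $x=\langle e|X|e\rangle$ per query. Learning $x$ within $1/n$ for every action would cost about $An$ queries. We learn it only within $A^{1/4}/n$, and design a test that tolerates the remaining error.

### 4.1 Technical Overview of the Chain Test

The test asks whether $\theta$ lies within $\rho$ of a given number $\theta_0$. It simulates a chain of the type studied by Su et al. (1979). If $\theta$ is close to $\theta_0$, the chain has an almost exact zero-energy mode supported only on copies of $|0\rangle$. This mode does not feel $x$, and a weakly coupled idle state flows into it. If $\theta$ is far from $\theta_0$, the chain has a spectral gap. The state then stays almost idle, so the test has very small weight.

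Zero modes were used algorithmically by Farhi et al. (2008), and the weak coupling resembles interaction-free measurement (Kwiat et al., 1995).

Set $\gamma=A^{-3/4}$, $\ell=\lceil\log_2(200/\gamma)\rceil$ and $L=\lceil1/(\gamma\rho)\rceil$. Using a work register, define the orthonormal *sites*
$$|o\rangle=|{\perp}\rangle|0\rangle|0\rangle,\qquad|j,0\rangle=|\alpha\rangle|0\rangle|j\rangle,\qquad|j,1\rangle=-i|\alpha\rangle|e\rangle|j\rangle\qquad(1\le j\le\ell).$$
The sites other than $|o\rangle$ form the *chain*. Given an estimate $\hat x$ of $x$, put $u=(\theta-\theta_0)/\rho$ and $\nu=(x-\hat x)/\rho$, and let
$$K=\Big(\gamma|o\rangle\langle1,0|+u\sum_{j\le\ell}|j,1\rangle\langle j,0|+2\sum_{j<\ell}|j,1\rangle\langle j+1,0|+\text{h.c.}\Big)+\nu\sum_{j\le\ell}|j,1\rangle\langle j,1|.$$
Let $K_0$ be the known matrix obtained from $K$ by setting $\theta=x=0$.

**Algorithm 2: Test$(\theta_0,\rho)$**

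1. Prepare $|o\rangle$ and draw $t$ uniformly from $[L]$.
2. Repeat $t$ times: query $\mathcal G$ and apply $\hat U^\dagger$ on address $\alpha$; measure whether the state lies in the span of the sites, and stop without a flag if it does not; apply $e^{i\rho K_0}$.
3. Measure whether the state lies in the chain. If it does, raise a flag.

**Lemma 4.1 (Chain test).** Assume (1), (4), $n\ge1$ and $A^{5/4}n\delta^2\le c_1$. Let $1/n\le\rho\le\delta$, $|\theta_0|\le5\delta$, $|\hat x|\le\delta$ and $|x-\hat x|\le A^{1/4}/n$.

1. If $|\theta-\theta_0|\le\rho$, the flag probability is at least $1/100$.
2. If $|\theta-\theta_0|\ge4\rho$, the flag probability is at most $7/A$.
3. For every oracle, the weight is at most $L$ times the flag probability.

### 4.2 Speedup on $A$

We scan the actions in random order and keep a rising threshold, in the spirit of Dürr and Høyer (1996). Almost all tests have small weight.

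**Algorithm 3: Forward Maximum Searching FMS$_\zeta$**

1. Set $y=-\infty$. For each action $a$, in uniformly random order, perform steps 2–5. To *offer* a number means that, if it exceeds $y$, it replaces $y$ and we set $\hat a=a$.
2. If $b_a=0$, offer $p_a$ and move to the next action.
3. Estimate $x_a$ within $A^{1/4}/n$, and clip the estimate to $[-\delta,\delta]$. If $n<A^{1/4}$, simply use the estimate $0$. Set $\tau=(y-p_a)/b_a+3/n$.
4. If $\tau<-\delta$, flag $a$. If $|\tau|\le\delta$, then for each radius $\rho=(5/3)^j/n\le\delta$ with $j\ge0$, run **Test**$(\tau+4\rho,\rho)$ up to $\lceil100\ln(3A/\zeta)\rceil$ times. Stop testing $a$ at its first flag.
5. If $a$ is flagged, estimate $\theta_a$ within $1/n$ and offer $p_a+b_a(\hat\theta_a-1/n)$.

Each estimate uses Lemma 3.2 with failure probability $\zeta/(3A)$.

**Theorem 4.2 (Forward maximum searching).** Let $n\ge1$, $A^{5/4}n\delta^2\le c_1$ and $\zeta\le1/A$. Suppose (1) and (4) hold for every action with $b_a>0$, and that the positive $b_a$ lie within a factor $R$ of each other. Then **FMS**$_\zeta$ satisfies (3) with probability at least $1-\zeta$. Its weight is at most $A^{3/4}n\cdot\operatorname{polylog}(A,n,R,1/\zeta)$.

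**FQVI-2** is Algorithm 1 with $\delta=c_0\sqrt\epsilon/(HA^{5/8})$ and with **FMS** in step 4. The whole algorithm is then converted by Lemma 2.4.

**Theorem 4.3 (Correctness and complexity of FQVI-2).** For every clean generative model, with probability at least $0.9$, the outputs satisfy $V_h^*-\epsilon\le\hat V_h\le V_h^{\hat\pi}\le V_h^*$ for all $h$. The number of forward queries is
$$\tilde O\Big(\frac{SA^{3/4}H^{2.5}}{\epsilon}+\frac{S^3A^{13/8}H^2}{\sqrt\epsilon}\Big).$$
The first term dominates when $\epsilon\le H/(S^4A^{7/4})$.

### 4.3 Quantum Lower Bound

The hybrid argument of Bennett et al. (1997) compares one good action with identical bad actions, and gives only $\sqrt A$. We instead give the bad actions about $\log\log A$ different values, and hide a phase in a column of $U_\alpha$ that the model leaves unspecified. Each additional value sharpens a finite-difference estimate, until the exponent reaches $3/4$.

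**Theorem 4.4 (Lower bound for clean models).** Let $S\ge3$, $A,H\ge2$ and $\epsilon\le cH/A^{1/4}$. A forward algorithm that finds an $\epsilon$-optimal policy with probability $0.9$ for all clean generative models makes
$$\Omega\Big(\frac{SA^{3/4}H^{2.5}}{\epsilon\log^5A}\Big)$$
queries.

The exponent already appears in a single decision. For the following problem, $\tilde O(\sqrt A/\epsilon)$ queries suffice when the inverse is available (Wang et al., 2021b).

**Corollary 4.5 (Best-arm identification).** Let $A\ge2$. Suppose we have controlled forward access, in superposition over $a$, to arbitrary single-qubit unitaries with $U_a|0\rangle=\sqrt{1-\mu_a}|0\rangle+\sqrt{\mu_a}|1\rangle$. For $\epsilon\le cA^{-7/4}$, finding an $a$ with $\mu_a\ge\max_{a'}\mu_{a'}-\epsilon$, with probability $0.9$, takes $\tilde\Theta(A^{3/4}/\epsilon)$ queries.

## 5 Conclusion

The quantum speedups for finite-horizon MDPs depend on reversibility in different ways. At high accuracy and fixed dimension, the speedups in $\epsilon$ and $H$ need no inverse. The exponent of $A$, which is $1/2$ in the best algorithm with inverses, becomes exactly $3/4$ for clean simulators and exactly $1$ for simulators with unknown phases.

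Our bounds match in the ranges of Table 1. The complexity outside these ranges remains open, as does a gate-efficient version of **FQVI-2**. The lower bounds concern policies, and we do not claim them for estimating values alone.

## References

- Ambainis, A., Doriguello, J. F., and Lim, D. A bit of freedom goes a long way: Classical and quantum algorithms for reinforcement learning under a generative model. arXiv:2507.22854, 2025.
- Belovs, A. and Yolcu, D. One-way ticket to Las Vegas and the quantum adversary. Preprint, 2023.
- Bennett, C. H., Bernstein, E., Brassard, G., and Vazirani, U. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
- Buchholz, S., Kübler, J. M., and Schölkopf, B. Multi-armed bandits and quantum channel oracles. *Quantum*, 2025.
- Chen, K. Inverse-free quantum state estimation with Heisenberg scaling. Preprint, 2025.
- Chen, Y.-A., Mo, Y., Liu, Y., Zhang, L., and Wang, X. Quantum algorithm for reversing unknown unitary evolutions. Preprint, 2024.
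- Doriguello, J. F. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.
- Dürr, C. and Høyer, P. A quantum algorithm for finding the minimum. Preprint, 1996.
- Farhi, E., Goldstone, J., and Gutmann, S. A quantum algorithm for the Hamiltonian NAND tree. *Theory of Computing*, 2008.
- Haah, J., Kothari, R., O'Donnell, R., and Tang, E. Query-optimal estimation of unitary channels in diamond distance. *FOCS*, 2023.
- Huang, H.-Y., Tong, Y., Fang, D., and Su, Y. Learning many-body Hamiltonians with Heisenberg-limited scaling. *Phys. Rev. Lett.*, 2023.
- Isogai, N., Yoshida, S., and Murao, M. Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. arXiv:2609.38403, 2026.
- Kimmel, S., Low, G. H., and Yoder, T. J. Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A*, 2015.
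- Kwiat, P., Weinfurter, H., Herzog, T., Zeilinger, A., and Kasevich, M. A. Interaction-free measurement. *Phys. Rev. Lett.*, 1995.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.
- Luo, B., Huang, Y., Allcock, J., Lin, X., Zhang, S., and Lui, J. C. S. Quantum algorithms for finite-horizon Markov decision processes. *ICML*, 2025. arXiv:2508.05712.
- Regev, O. and Schiff, L. Impossibility of a quantum speed-up with a faulty oracle. *ICALP*, 2008.
- Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.
- Su, W. P., Schrieffer, J. R., and Heeger, A. J. Solitons in polyacetylene. *Phys. Rev. Lett.*, 1979.
- Tang, E. and Wright, J. Amplitude amplification and estimation require inverses. Preprint, 2025.
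- Wang, D., Sundaram, A., Kothari, R., Kapoor, A., and Roetteler, M. Quantum algorithms for reinforcement learning with a generative model. *ICML*, 2021a.
- Wang, D., You, X., Li, T., and Childs, A. M. Quantum exploration algorithms for multi-armed bandits. *AAAI*, 2021b.
- Zhandry, M. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.

## Appendix A: Auxiliary-State Setting

### A.1 Proof of Lemma 3.1

Let $\psi=U|0\rangle$, $\hat\psi=\hat U|0\rangle$ and $\xi=\psi-\hat\psi$, so that $\|\xi\|\le\delta$. Expanding $\langle\psi|(f-\hat\mu)|\psi\rangle$ gives
$$P^{\mathsf T}f-\hat\mu=2\hat\sigma\operatorname{Re}\langle e|W|0\rangle+\langle\xi|(f-\hat\mu)|\xi\rangle .$$
The last term has absolute value at most $H\delta^2$. By (1), $|\operatorname{Re}\langle e|W|0\rangle-\theta|\le\delta^2/2$. Since $\hat\sigma\le H$, the first claim follows. For the second,
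$$\hat\sigma\le\|(f-P^{\mathsf T}f)\hat\psi\|\le\sigma+H\delta.\qquad∎$$

### A.2 Proof of Lemma 3.2

Let $\varphi=\langle v|X|v\rangle$ and $z=\langle v|W|v\rangle$. By (1), $|z-e^{i\varphi}|\le\delta^2$. Let $m$ run through the powers of two, up to the first one that is at least $n$. Then $|z^m-e^{im\varphi}|\le2n\delta^2\le1/10$.

Prepare $m$ copies of $v$ and one control qubit in the state $|+\rangle$. Apply controlled-$W$ to each copy. Pauli measurements of the control qubit have means $\operatorname{Re}z^m$ and $\operatorname{Im}z^m$. With $O(\log(2n/\zeta))$ repetitions we learn $z^m$ within $1/10$, and hence $m\varphi$ modulo $2\pi$ within $1/4$.

If $\varphi$ was already known within $1/(2m)$, it is now known within $1/(4m)$. The induction starts because $|\varphi|\le\delta\le1/2$. The costs form a geometric series, and a union bound covers all stages.

Finally, for $v_\pm=(|0\rangle\mp i|e\rangle)/\sqrt2$ we have $\theta=\frac12(\langle v_+|X|v_+\rangle-\langle v_-|X|v_-\rangle)$. ∎

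### A.3 Correctness of FQVI-1 (Proof of Theorem 3.3)

Choose the failure probabilities so that all subroutines succeed together with probability at least $0.99$. In that case $p_a+b_a(\hat\theta_a-1/n)\in[q_a-2b_a/n,\,q_a]$, so (3) holds. The rest of the proof uses only (3) and $\|U_\alpha-\hat U_\alpha\|\le\delta\le c_0\sqrt\epsilon/H$.

By Lemma 3.1,
$$|q_a-r_h(s,a)-P_{(s,a,h)}^{\mathsf T}\hat V_{h+1}|\le2H\delta^2+2\sqrt\epsilon\,\delta\le\epsilon/(8H).$$
Therefore $\hat V_h(s)\le r_h(s,\hat a)+P_{(s,\hat a,h)}^{\mathsf T}\hat V_{h+1}$. Backward induction gives $\hat V_h\le V_h^{\hat\pi}\le H-h$, and the clipping at $H$ is never active.

For the other direction, follow an optimal policy from any state $s$ at any time $h_0$. At the address visited at time $h$, let $\mu_h$ and $\sigma_h$ be the mean and standard deviation of $\hat V_{h+1}$. By (3) and Lemma 3.1,
$$\hat V_h(s_h)\ge r_h(s_h,a_h)+\mu_h-e_h,\qquad e_h=\frac{12(\sigma_h+H\delta)}n+\frac\epsilon{4H}.$$
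Hence $V^*_{h_0}(s)-\hat V_{h_0}(s)\le E$, where $E=\sum_{h\ge h_0}\mathbb E\,e_h$.

We have $\hat V_H=0$ and $\hat V_h(s_h)-\mu_h+e_h\ge0$. Telescoping twice gives
$$\sum_h\mathbb E\,\sigma_h^2\le\sum_h\mathbb E\big[\hat V_h(s_h)^2-\mu_h^2\big]\le2H\sum_h\mathbb E\big[\hat V_h(s_h)-\mu_h+e_h\big]\le2H(H+E).$$
By Cauchy–Schwarz, $\delta\le H^{-1/2}$ and $\epsilon\le H$,
$$E\le0.17\,\epsilon\sqrt{1+E/H}+0.12\,\epsilon+0.25\,\epsilon\le0.54\,\epsilon+0.085\,E.$$
Thus $E\le\epsilon$. ∎

### A.4 Complexity of FQVI-1 (Proof of Theorem 3.4)

Lemma 3.2 applies because $n\delta^2\le100c_0^2$. Each of the $SAH$ addresses costs $\tilde O(S^2J^2/\delta)$ queries in step 1 and $\tilde O(n)$ queries in step 4. ∎

## Appendix B: Clean Setting

### B.1 Proof of Lemma 2.4

Write the algorithm as $\psi_{t+1}=Q_t\mathcal G\psi_t$ on a space $\mathcal H$, where the unitaries $Q_t$ do not depend on the oracle. Let $\Pi=\sum_{\alpha\ne\perp}\Pi_\alpha$, and put
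$$\mathcal L=\bigoplus_t\Pi\mathcal H,\qquad v=\bigoplus_t\Pi\psi_t .$$
Then $\|v\|^2\le w$.

Define a unitary $\mathsf S$ on $\mathcal H\oplus\mathcal L$ as follows. For each $t$ in turn, swap $\Pi\mathcal H$ with the $t$-th summand of $\mathcal L$, and apply $Q_t$ to $\mathcal H$. This unitary does not depend on the oracle, and
$$\mathsf S(\psi_0\oplus\mathcal Gv)=\psi_{\rm final}\oplus v .$$

Now work on $\mathcal H^{\oplus T}\oplus\mathcal L$. In round $j$, make one forward query on $\mathcal L$, and apply $\mathsf S$ to $\mathcal L$ and the $j$-th copy of $\mathcal H$. The $T$ rounds map $(\psi_0^{\oplus T}\oplus v)/\sqrt T$ to $(\psi_{\rm final}^{\oplus T}\oplus v)/\sqrt T$. Started without $v$, they therefore end within $2\sqrt{w/T}$ of $\psi_{\rm final}^{\oplus T}/\sqrt T$. ∎

### B.2 Proof of Lemma 4.1

Let $M$ be the contraction that one round applies to the span of the sites when the test does not stop. Let $\Pi_c$ project onto the chain. The flag probability is
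$$\frac1L\sum_{t<L}\|\Pi_cM^t|o\rangle\|^2 .$$
The weight is at most the same sum without the factor $1/L$, because $|o\rangle$ and all stopped branches are idle. This proves claim 3.

By (1) and (4), the query followed by $\hat U^\dagger$ and the projection equals $I+i\rho(K-K_0)+O(\delta^2)$. Both $\rho K$ and $\rho K_0$ have norm $O(\delta)$. Hence $\|M-e^{i\rho K}\|=O(\delta^2)$. Since $L\le2A^{3/4}n$ and $c_1$ is small,
$$\|M^t-e^{it\rho K}\|\le A^{-1/2}/100\qquad(t<L).\tag{5}$$
It remains to study $\phi(s)=e^{isK/\gamma}|o\rangle$ at the times $s=t\gamma\rho\in[0,1]$.

*Claim 1.* Suppose $|u|\le1$, and let $|z\rangle=\sum_{j=1}^\ell(-u/2)^{j-1}|j,0\rangle$. Then $\|z\|^2\le4/3$. For every value of $\nu$,
$$K|z\rangle=\gamma|o\rangle+u(-u/2)^{\ell-1}|\ell,1\rangle,$$
and the last term has norm at most $\gamma/100$.

Since $\|K|o\rangle\|=\gamma$, we have $|\langle o|\phi(s)\rangle-1|\le s$. Also,
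$$\Big|\frac d{ds}\langle z|\phi(s)\rangle-i\langle o|\phi(s)\rangle\Big|\le\frac1{100}.$$
Integrating gives $|\langle z|\phi(s)\rangle|\ge s-s^2/2-s/100\ge0.49s$. Thus $\|\Pi_c\phi(s)\|\ge0.42s$.

At least a third of the values of $t$ have $s\ge1/2$. By (5), the flag probability is at least $(0.2)^2/3>1/100$.

*Claim 2.* Suppose $|u|\ge4$. Split $\Pi_c\phi(s)=(\phi_0,\phi_1)$ according to the second label of the sites. Then
$$\Pi_cK\Pi_c\,\phi(s)=(B^{\mathsf T}\phi_1,\;B\phi_0+\nu\phi_1),$$
where $B$ is $uI$ plus twice a shift matrix. All singular values of $B$ are at least $2$.

The norm $\|K\phi(s)\|=\gamma$ is conserved, so the displayed vector has norm at most $2\gamma$. It follows that $\|\phi_1\|\le\gamma$ and $\|\phi_0\|\le\gamma+|\nu|\gamma/2$. As $|\nu|\le A^{1/4}$, we obtain $\|\Pi_c\phi(s)\|\le2.5A^{-1/2}$. By (5), the flag probability is at most $7/A$. ∎

### B.3 Proof of Theorem 4.2

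*Correctness.* If $|\tau|\le\delta$, the windows $[\tau+3\rho,\tau+5\rho]$ cover all possible values $\theta_a\ge\tau+3/n$. By Lemma 3.2 and claim 1 of Lemma 4.1, the following *good event* has probability at least $1-\zeta$: all estimates are accurate, and every action with $b_a>0$ and $\theta_a\ge\tau+3/n$ is flagged.

Assume this event. A flagged action offers a number in $[q_a-2b_a/n,\,q_a]$. An unflagged action with $b_a>0$ has $\theta_a<\tau+3/n$, which means $y>q_a-6b_a/n$. An action with $b_a=0$ offers $q_a$. So, once $a$ has been processed,
$$y\ge q_a-6b_a/n.\tag{6}$$
No action offers more than its own $q_a$, and (3) follows.

*Number of flags.* Call a flag *useful* if $\theta_a>\tau$. On the good event, a useful flag requires $y<q_a$, and it raises $y$ by at least $b_a/n$.

Split the actions with $b_a>0$ into $O(\log 2R)$ classes of the form $b\le b_a<2b$. Fix a class. Let $q^*$ be the largest $q_a$ among its actions processed so far, and call an action a *record* if it increases $q^*$. By (6), $y\ge q^*-12b/n$. A useful flag from a non-record requires $y<q^*$. Hence at most $12$ such flags follow each record before the next one.

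A random order has at most $1+\ln A$ records in expectation. There are never more than $A$ flags, so the complement of the good event contributes at most $\zeta A\le1$ to the expected count. The expected number of useful flags is therefore $O(\log 2A\cdot\log 2R)$.

If $\theta_a\le\tau$, every test of $a$ has $|\theta_a-\theta_0|\ge4\rho$. When $\hat x_a$ is accurate, each such test flags with probability at most $7/A$. There are $\tilde O(A)$ tests. Hence the expected number of all flags is $\tilde O(1)$.

*Weight.* Apply claim 3 of Lemma 4.1 to each test, conditionally on the history before it. The tests have total weight at most $2A^{3/4}n$ times the expected number of flags. Step 3 costs $\tilde O(A\cdot nA^{-1/4})$ in total. Step 5 costs $\tilde O(n)$ per flag. ∎

### B.4 Correctness and Complexity of FQVI-2 (Proof of Theorem 4.3)

We have $A^{5/4}n\delta^2\le100c_0^2\le c_1$, and the positive $b_a$ lie within a factor $H/\sqrt\epsilon$ of each other. So Theorem 4.2 applies whenever step 1 succeeds.

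Choose the failure probabilities to sum to at most $1/(100A)$. By Appendix A.3, the outputs before conversion are correct with probability at least $0.99$.

Step 1 has weight $\tilde O(SAH\cdot S^2/\delta)$. If it succeeds, the $SH$ calls to **FMS** have total weight $\tilde O(SHA^{3/4}n)$. On any oracle they make at most $\tilde O(SHA^{7/4}n)$ queries, so the failure event does not change the order of the weight.

Let $w$ be the resulting bound on the weight. Lemma 2.4 with $T=\lceil1600w\rceil$ changes the output distribution by at most $0.05$. ∎

## Appendix C: Lower Bounds

### C.1 Hard Instances

Fix an integer $k\ge1$, put $\Delta=3000\epsilon/H^{1.5}$, and assume $8k\Delta\le H^{-1/2}$. For a *level* $l\in\{0,\dots,k\}$, let
$$Y=|1\rangle\langle0|-|0\rangle\langle1|,\qquad R_l=(I-l\Delta Y)^{-1}(I+l\Delta Y).$$
The matrix $R_l$ rotates the span of $|0\rangle$ and $|1\rangle$ by the angle $\vartheta_l=2\arctan(l\Delta)\le1/(4\sqrt H)$.

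The MDP has two absorbing states $\mathsf g,\mathsf b$ and $S-2$ *active* states. Put $H_0=\lfloor H/2\rfloor$ and $H_1=H-H_0$. Before time $H_0$, all rewards are $0$. From time $H_0$ on, every state is absorbing, and the rewards are $1$ at $\mathsf g$, $0$ at $\mathsf b$ and $1/2$ at active states.

A *cell* is a pair $(s,h)$ with $s$ active and $h<H_0$. There are $M=(S-2)H_0$ cells. For each active $s$, fix a unitary $B_s$ with
$$B_s|0\rangle=\sqrt{1-\tfrac1H}\,|s\rangle+\frac{|\mathsf g\rangle+|\mathsf b\rangle}{\sqrt{2H}},\qquad B_s|1\rangle=\frac{|\mathsf g\rangle-|\mathsf b\rangle}{\sqrt2},$$
where the auxiliary register is in a fixed state.

An action of level $l$ in a cell has the transition amplitudes $B_sR_l|0\rangle$, which are nonnegative. Its full unitary is specified in C.3 and C.4, and involves independent uniform phases. The known factor $B_s$ can be absorbed into the algorithm's own operations. Addresses outside the cells have fixed, known unitaries.

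Draw the levels independently and uniformly from $\{0,\dots,k-1\}$. Then, independently in each cell and with probability $1/2$, *mark* one uniformly random action by changing its level to $k$.

**Lemma C.1.** An $\epsilon$-optimal policy misses the marked action in at most $M/100$ cells.

*Proof.* Let $v=V^*_{h+1}(s)-H_1/2$, so that $|v|\le H_1/2$. An action with angle $\vartheta$ has optimal Q-value
$$\frac{H_1}2+\frac{H_1\sin2\vartheta}{2\sqrt H}+\Big(1-\frac1H\Big)v\cos^2\vartheta .$$
On $[0,1/(4\sqrt H)]$, its derivative in $\vartheta$ is at least $H_1/(2\sqrt H)\ge\sqrt H/4$. Consecutive angles differ by at least $\Delta$. So each miss has a Q-value gap of at least $\sqrt H\Delta/4$.

Under any policy, an active state survives one step with probability at least $1-17/(16H)$. It therefore survives until time $H_0$ with probability at least $2/5$. The loss $V_0^*(s)-V_0^\pi(s)$ is the expected sum of the gaps, so it is at least $\sqrt H\Delta/10$ times the number of misses at $s$. This number is then at most $H/300\le H_0/100$. ∎

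### C.2 Reduction to One Address

Fix an address $\alpha$ in a cell. For $l<k$, consider the event that the cell is unmarked and $\alpha$ has level $l$. For $l=k$, consider the event that $\alpha$ is marked. The remaining parameters of the oracle have the same law under all $k+1$ events.

Let $f_t^l$ be the algorithm's state just before query $t+1$ under event $l$, and let $f_T^l$ be its final state. We regard these as functions of the remaining parameters. From now on, norms and inner products include the expectation over those parameters. Put $w_\alpha^l=\sum_{t<T}\|\Pi_\alpha f_t^l\|^2$.

**Lemma C.2.** Suppose that, for every such address $\alpha$, the bounds
$$w_\alpha^l\le\frac{20kT}{MA}\quad(l<k),\qquad w_\alpha^k\le\frac{20T}M\tag{7}$$
imply $\|f_T^k-f_T^l\|\le1/20$ for all $l<k$. Then the $T$-query algorithm does not find an $\epsilon$-optimal policy with probability $0.9$.

*Proof.* The $k+1$ events are disjoint, so
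$$\sum_\alpha\Big(\frac1{2k}\sum_{l<k}w_\alpha^l+\frac1{2A}w_\alpha^k\Big)\le T.$$
By Markov's inequality, (7) holds for at least nine tenths of the $MA$ addresses.

Consider one of these addresses. The probability of choosing its action when it is marked exceeds the probability of choosing it in an unmarked cell by at most $1/20$. Averaging over addresses, the marked action is chosen with probability at most $1/A+1/20+1/10\le0.65$.

The expected fraction of cells with a miss is thus at least $0.175$. By Lemma C.1, a successful algorithm makes it at most $0.01+0.1$. ∎

We verify the hypothesis of Lemma C.2 by damping. Let $\omega$ be a uniform phase in $U_\alpha$. Since there are no inverse queries, $f_t^l=\sum_{d\ge0}f^l_{t,d}$, where the orthogonal components $f^l_{t,d}$ have degree $d$ in $\omega$. For numbers $\beta_d\in[0,1]$, define
$$F_t^l=\sum_d\beta_df^l_{t,d}.$$
Then $\|\Pi_\alpha F_t^l\|\le\|\Pi_\alpha f_t^l\|$.

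**Lemma C.3.** Suppose $\|F_T^0\|^2\ge1-\eta$ and $\|F_T^l-F_T^0\|\le\eta'$ for all $l$. Then
$$\|f_T^k-f_T^l\|\le2\eta'+2\sqrt{2(\eta+\eta')}.$$

*Proof.* We have $\|F_T^l\|\ge1-\eta-\eta'$. Since $(1-\beta_d)^2\le1-\beta_d^2$,
$$\|f_T^l-F_T^l\|^2\le1-\|F_T^l\|^2\le2(\eta+\eta').$$
The triangle inequality completes the proof. ∎

### C.3 Clean Models (Proof of Theorem 4.4)

Take
$$k=1+\lceil\log_2\log_2A\rceil,\qquad N=\frac{1}{A^{1/4}\Delta},\qquad\beta=\sqrt{1-1/N}.$$
The assumption on $\epsilon$ gives $N\ge1$ and $8k\Delta\le H^{-1/2}$. An address of level $l$ has the unitary
$$U_\alpha=B_sR_l\big(I+(\omega-1)|1\rangle\langle1|\big),$$
with its own uniform phase $\omega$. This model is clean.

Let $0<\eta<1$, and suppose $T\le\eta MA^{3/4}/(20k\Delta)$. Fix an address that satisfies (7). Its weight is at most $w=\eta N$ for $l<k$, and at most $w_+=Aw$ for $l=k$. We damp with $\beta_d=\beta^d$, which replaces $\omega$ by $\beta\omega$.

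**Step 1: an energy identity.** Let $\Pi_1$ project onto $|\alpha\rangle|1\rangle$. Let $R_l$ and $Y$ act on address $\alpha$ only, as $I$ and $0$ elsewhere. Define
$$g_t^l=(I-\Pi_1+\beta\omega\Pi_1)F_t^l,\qquad m_t^l=\Pi_\alpha(R_l+I)g_t^l .$$
The state $F_{t+1}^l$ is obtained from $R_lg_t^l$ by a unitary that does not depend on $l$. The definition of $R_l$ gives
$$(R_l-I)g_t^l=l\Delta\,Ym_t^l.\tag{8}$$

For a sequence indexed by $l$, write $\nabla^jF=\sum_{l=0}^j(-1)^{j-l}\binom jlF^l$. For $j\ge1$,
$$\nabla^j(l\,m^l)=j\nabla^jm+j\nabla^{j-1}m.$$
Apply the identity $\|p\|^2-\|q\|^2=\operatorname{Re}\langle p+q,p-q\rangle$ with $p=\nabla^j(R_lg_t^l)$ and $q=\nabla^jg_t$. Since $Y$ is anti-Hermitian, (8) yields
$$\|\nabla^jF_{t+1}\|^2=\|\nabla^jF_t\|^2-\frac1N\|\Pi_1\nabla^jF_t\|^2+j\Delta\operatorname{Re}\langle\nabla^jm_t,\,Y\nabla^{j-1}m_t\rangle.\tag{9}$$

**Step 2: two inequalities.** Write $\|m\|_*^2=\sum_{t<T}\|m_t\|^2$, and set
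$$E_j=\|\nabla^jF_T\|^2+\frac1N\|\Pi_1\nabla^jF\|_*^2,\qquad x_j=\|\Pi_1\nabla^jm\|_*.$$
Put $\lambda=k\Delta$, $Z=2^{k+1}\sqrt w$ and $Z_+=2^{k+1}\sqrt{w_+}$. Let $Z_j=Z$ for $j<k$ and $Z_k=Z_+$. The bounds on the weights give
$$\|\nabla^jm\|_*\le Z_j,\qquad\|\nabla^j(l\Delta\,m^l)\|_*\le\lambda Z_j .$$

The matrix $Y$ exchanges $|0\rangle$ and $|1\rangle$, so
$$|\langle p,Yq\rangle|\le\|\Pi_1p\|\|q\|+\|p\|\|\Pi_1q\|.$$
Sum (9) over $t$, using $\nabla^jF_0=0$ and Cauchy–Schwarz. For $1\le j\le k$ this gives
$$E_j\le\lambda\,(Zx_j+Z_jx_{j-1}).\tag{10}$$
By (8), $\Pi_1m^l=2\Pi_1g^l+\Pi_1Y(l\Delta\,m^l)$. Therefore
$$x_j\le2\sqrt{NE_j}+\lambda Z_j.\tag{11}$$

**Step 3: the unmarked levels.** Put $\Lambda=8N\lambda Z$. For $1\le j<k$, (10) and (11) give
$$x_j^2\le\Lambda(x_j+x_{j-1})+\Lambda^2/32.$$
Since $\Lambda x_j\le(x_j^2+\Lambda^2)/2$, it follows that $x_j^2\le2\Lambda x_{j-1}+2\Lambda^2$.

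Thus the numbers $u_j=\max\{1,x_j/(3\Lambda)\}$ satisfy $u_j\le\sqrt{u_{j-1}}$. From $x_0\le Z$ we get $u_0\le A^{1/4}$. As $2^{k-1}\ge\log_2A$, we conclude that $u_{k-1}\le2$. In other words,
$$x_{k-1}\le48N\lambda Z.\tag{12}$$

**Step 4: the marked level.** Insert (11) and (12) into (10) with $j=k$:
$$E_k\le2\lambda Z\sqrt{NE_k}+49N\lambda^2ZZ_+ .$$
The first term is at most $E_k/2+2N\lambda^2Z^2$. Moreover,
$$N\Delta^2\sqrt{ww_+}=\eta N^2\Delta^2\sqrt A=\eta .$$
Hence
$$E_k\le102N\lambda^2ZZ_+=408\,k^24^k\eta .$$
For $1\le j<k$ the same bound holds, since (10) gives $E_j\le2\lambda Z^2$.

Newton's formula $F_T^l-F_T^0=\sum_{j=1}^l\binom lj\nabla^jF_T$ now shows that
$$\|F_T^l-F_T^0\|\le21\,k4^k\sqrt\eta\qquad(0\le l\le k).$$
Also, $1-\|F_T^0\|^2=\frac1N\|\Pi_1F^0\|_*^2\le\eta$.

**Step 5: conclusion.** Choose $\eta=c_1/(k^216^k)$. Lemma C.3 verifies the hypothesis of Lemma C.2. So a successful algorithm has
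$$T>\frac{\eta MA^{3/4}}{20k\Delta}.$$
Finally, $2^k\le4\log_2A$ and $k^3=O(\log A)$, which gives the stated bound. ∎

### C.4 Auxiliary States (Proof of Theorem 3.5)

Take $k=1$ and $U_\alpha=\omega B_sR_lC$, where $C$ fixes $|0\rangle$. All phases are uniform and independent, also across addresses. The auxiliary states are then $\omega$ times a fixed vector.

- For the first bound, let $C=I$ and $N=\lfloor\Delta^{-1}\rfloor$.
- For the second, let $N=\lfloor\Delta^{-2}\rfloor$. On the span of $|1\rangle,\dots,|J\rangle$, let $C=\mathsf F\operatorname{diag}(\chi_1,\dots,\chi_J)$, with random phases $\chi_j$ and a fixed unitary $\mathsf F$ such that $\langle1|\mathsf F|j\rangle=J^{-1/2}$. Elsewhere $C$ is the identity.

Suppose $T\le\eta MAN/20$. An address satisfying (7) then has $w_\alpha^0\le\eta N$. Put $\beta=\sqrt{1-1/N}$, and damp with $\beta_d=\beta^d$ for $d\le N$ and $\beta_d=0$ for $d>N$.

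Each query raises the mean degree in $\omega$ by $\|\Pi_\alpha f_t^0\|^2$. Since $1-\beta_d^2\le d/N$, we obtain
$$1-\|F_T^0\|^2\le w_\alpha^0/N\le\eta .$$

Let $D_t=F_t^1-F_t^0$, and let $\mathsf P$ project onto degrees below $N$ in $\omega$. Put $p=\beta C\,\mathsf P\,\Pi_\alpha D_t$ and $q=\beta C\,\mathsf P\,\Pi_\alpha F_t^0$. The query replaces $\Pi_\alpha D_t$ by $\omega(R_1p+(R_1-I)q)$. The squared norm of this vector is at most
$$\|p\|^2+2|\langle p,(I-R_1^\dagger)q\rangle|+4\Delta^2\|q\|^2 .$$

We claim that, in both cases,
$$|\langle p,(I-R_1^\dagger)q\rangle|\le\frac6N\|p\|\|q\|.\tag{13}$$
In the first case this follows from $\|I-R_1\|\le2\Delta$.

In the second case, let $g=\sum_j|j\rangle g_j$ be a vector-valued polynomial of degree below $N$ in the $\chi_j$. Its image under $\langle1|C$ is $J^{-1/2}\sum_{j=1}^J\chi_jg_j$. Each monomial of this sum is divisible by at most $N$ of the $\chi_j$, so it receives at most $N$ contributions. Cauchy–Schwarz and $J\ge\Delta^{-4}$ give
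$$\|\langle1|Cg\|\le\sqrt{N/J}\,\|g\|\le\Delta\|g\|.$$
This applies to the vectors that define $p$ and $q$, because their degree in the $\chi_j$ is at most their degree in $\omega$. Now
$$I-R_1^\dagger=(1-\cos\vartheta_1)\big(|0\rangle\langle0|+|1\rangle\langle1|\big)+\sin\vartheta_1\,Y,\qquad\vartheta_1\le2\Delta .$$
So the left side of (13) is at most $(2\Delta^2+4\Delta^2)\|p\|\|q\|$, which proves the claim.

Using (13) and $N\Delta^2\le1$,
$$\|D_{t+1}\|^2-\|D_t\|^2\le\frac{-\|\Pi_\alpha D_t\|^2+12\|\Pi_\alpha D_t\|\|\Pi_\alpha F_t^0\|+4\|\Pi_\alpha F_t^0\|^2}N\le\frac{40}N\|\Pi_\alpha F_t^0\|^2 .$$
Hence $\|D_T\|^2\le40\eta$. For a small constant $\eta$, Lemmas C.3 and C.2 show that a successful algorithm has $T=\Omega(MAN)$. The two choices of $N$ give the two bounds. ∎

### C.5 Proof of Corollary 4.5

For the upper bound, perform steps 1, 3 and 4 of **FQVI-2** once, with $H=1$, zero rewards and $f=(0,1)$. Then $|q_a-\mu_a|\le\epsilon/8$ and $b_a\le1$, so (3) yields an $\epsilon$-best arm. As in Appendix B.4, the cost after conversion is $\tilde O(A^{3/4}/\epsilon+A^{13/8}/\sqrt\epsilon)$. The first term dominates for $\epsilon\le A^{-7/4}$.

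For the lower bound, use a single cell, let $B_s$ be the rotation by $\pi/4$, and take $\Delta=2\epsilon$. An arm of level $l$ has mean $(1+\sin2\vartheta_l)/2$. A marked arm is then the only $\epsilon$-best arm, which replaces Lemma C.1. Appendices C.2 and C.3 apply with $M=1$ and give $\Omega(A^{3/4}/(\epsilon\log^5A))$ queries. ∎
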